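\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AFFD}{\textbf{AFFD}}
\newcommand{\QK}{\textbf{QK}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Guarantees for Gradient Sketches from One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schioppa's \AFFD\ sketch compresses a gradient from $N$ to $D$ coordinates with two Hadamard transforms. Its norm-preservation guarantee was proved by conditioning on a flattening event and combining three concentration inequalities. We prove it with one Gaussian integration by parts, without quoting any concentration inequality. The argument bounds the probability of distortion $\varepsilon$ by $2\exp(-\varepsilon\sqrt D/12)$. This bound does not depend on $N$ and implies the original one for all values of the parameters. The same computation gives the guarantee for the Kronecker sketch \QK.
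\end{abstract}

\section{Introduction}

\textbf{Overview} We give a short, self-contained proof of the main theoretical result of Schioppa~\cite[Thm.~3.2]{schioppa}: the \AFFD\ sketch preserves the norm of any fixed vector with high probability.

\medskip\noindent
\textbf{Motivation} All output coordinates of \AFFD\ are built from the same random signs and the same Gaussians. The proof in~\cite{schioppa} handles this dependence in stages. It first flattens the input, using Hoeffding's inequality and a union bound. It then splits the squared norm into a diagonal and an off-diagonal part. Gaussian Lipschitz concentration controls the first part and the Hanson--Wright inequality controls the second. Finally, the three estimates are recombined. None of these stages is needed. Our contributions are:
\begin{enumerate}
\item \emph{A direct proof}: We bound the even moments of the distortion by integrating by parts and cancelling a term (Lemma~\ref{lem}). Markov's inequality then gives both tails at once.
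\item \emph{A stronger guarantee}: The resulting bound has an explicit constant and no dependence on $N$ (Thm.~\ref{thm:affd}). Its dependence on $D$ is the best possible for such a bound (Prop.~\ref{prop:sharp}).
\item \emph{One tool for two sketches}: The same lemma replaces concentration on the orthogonal group in the analysis of \QK\ (Thm.~\ref{thm:qk}).
\end{enumerate}

\noindent
\textbf{Paper organization} Sec.~\ref{sec:related} reviews earlier proofs. Sec.~\ref{sec:main} states the main result and Sec.~\ref{sec:ext} gives complements. The entire proof of the main result is in Appendices~\ref{app:lem} and~\ref{app:affd}.

\section{Related Work}\label{sec:related}

\paragraph{Flattening followed by concentration}
The usual scheme is due to Ailon and Chazelle~\cite{ac}. One shows that all coordinates of the pre-conditioned input are small, conditions on that event, and applies a concentration theorem. The closest earlier work is Vyb\'iral's analysis of Gaussian circulant matrices~\cite{vybiral}, which is also the simplest argument we know that transfers to \AFFD. After flattening, he takes a singular value decomposition and applies the two Laurent--Massart inequalities for weighted chi-square sums~\cite{lm}. Analyses of the Fastfood transform, on which \AFFD\ is modelled, also begin by flattening. For kernel features they continue with Gaussian Lipschitz concentration~\cite{fastfood} or the Brascamp--Lieb inequality~\cite{msw}. Wagner~\cite[Sec.~3.2]{wagner} treats the norm in the case $D=N$ with Bernstein's inequality.

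\paragraph{Moment methods}
Avoiding the flattening event is not itself new. Hinrichs and Vyb\'iral~\cite{hv} obtain a tail of the form $\exp(-c(\varepsilon^2D)^{1/3})$ for circulant matrices, using a diagonal/off-diagonal split, decoupling and Khintchine's inequality. Cohen, Nelson and Woodruff~\cite{cnw} analyze the subsampled randomized Hadamard transform through its moments. Sun and Xu~\cite{sx} obtain bounds free of the ambient dimension for a transform with three Hadamard blocks.

\paragraph{Integration by parts}
The identity we start from is Stein's~\cite{stein}. Deriving moment and tail bounds from such identities is an established technique; see Chatterjee~\cite{chatterjee} and Nourdin and Viens~\cite{nv}. What we add is its application to the norm of the sketch, and the cancellation that reduces the problem to the moments of a single pre-conditioned coordinate.

\section{A Moment Principle for Sketching Algorithms}\label{sec:main}

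\paragraph{Sketches and \AFFD}
For a random linear map $\Phi:\mathbb R^N\to\mathbb R^D$, a fixed $x\ne0$ and $\varepsilon>0$, the failure probability is
\[
\delta=\Pr\bigl(\,\bigl|\|\Phi x\|-\|x\|\bigr|\ge\varepsilon\|x\|\,\bigr),
\]
where $\|\cdot\|$ is the Euclidean norm. By homogeneity we always take $\|x\|=1$. For $N$ a power of two and $1\le D\le N$, the \AFFD\ sketch is
\[
\Phi=\sqrt{N/D}\;R_D\,H_2\,G\,H_1\,B .
\]
Here $B=\diag(b)$ holds independent uniform signs, $G=\diag(g)$ holds independent standard Gaussians, and $R_D$ keeps the first $D$ coordinates. The matrices $H_1$ and $H_2$ are normalized Walsh--Hadamard matrices with permuted rows and permuted columns, respectively. The signs, Gaussians and permutations are independent. Our bounds hold for every choice of the permutations, so we regard them as fixed. The proof uses only that $H_1$ and $H_2$ are orthogonal with entries $\pm N^{-1/2}$.

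\paragraph{Why flattening can be skipped}
Let $\xi=\sqrt N H_1Bx$ be the pre-conditioned input. The squared gradient of $\|\Phi x\|$ with respect to $g$ is $1/D$ times a weighted average of the numbers $\xi_j^2$. Bounding this average by $\max_j\xi_j^2$ is what calls for a union bound and introduces $\log N$. Integration by parts lets us keep the average, so we need only the moments of one $\xi_j$ at a time.

\paragraph{Theoretical results}
The following lemma makes this precise.

\begin{lemma}\label{lem}
Let $P$ be an orthogonal projection of rank $D\ge1$ on $\mathbb R^N$. Let $\xi$ be a bounded random vector with $\sum_jP_{jj}\xi_j^2=D$, and let $g$ be an independent standard Gaussian vector. Put $r=D^{-1/2}\|P\diag(\xi)g\|$. Then for every even $p\ge2$,
\[
\E(r-1)^p\le\Bigl(\frac{p-1}{D}\Bigr)^{p/2}\max_j\bigl(\E\,\xi_j^{2p+2}\bigr)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:affd}
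For every $\varepsilon>0$, \AFFD\ satisfies
\begin{equation}\label{eq:new}
\delta\le2\exp\bigl(-\varepsilon\sqrt D/12\bigr).
\end{equation}
Consequently, with $C=1/72$ and for every $\delta_1>0$,
\begin{equation}\label{eq:old}
\delta\le\delta_1+2\exp\Bigl(-C\varepsilon^2\frac{D}{4\log^2(2N/\delta_1)}\Bigr).
\end{equation}
\end{theorem}

Inequality~\eqref{eq:old} is \cite[Thm.~3.2]{schioppa}. By~\eqref{eq:new}, a target dimension $D\ge144\,\varepsilon^{-2}\log^2(2/\gamma)$ gives failure probability at most $\gamma\in(0,1)$, whatever the size of the model.

\section{Extending the Analysis}\label{sec:ext}

Nothing in this section is needed for Theorem~\ref{thm:affd}.

\paragraph{The Kronecker sketch}
Write $N=\prod_{i=1}^KB_i$ and $D=\prod_{i=1}^KD_i$ with $D_i\le B_i$. The \QK\ sketch is $\Phi=\sqrt{N/D}\,Q^{(1)}\otimes\cdots\otimes Q^{(K)}$. Its factors are independent, and $Q^{(i)}$ consists of the first $D_i$ rows of a Haar-distributed matrix in $SO(B_i)$. Lemma~\ref{lem} and Jensen's inequality recover \cite[Thm.~3.3]{schioppa}.

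\begin{theorem}\label{thm:qk}
With $C=1/48$ and for every $\varepsilon>0$, \QK\ satisfies
\[
\delta\le2\sum_i\exp\bigl(-4CD_i((1+\varepsilon)^{1/K}-1)^2\bigr).
\]
\end{theorem}

\paragraph{Sharpness}
In a bound valid for all $N$, the exponent in~\eqref{eq:new} cannot grow faster than $\sqrt D$.

\begin{proposition}\label{prop:sharp}
If $D=N$ is a power of four and $\varepsilon=1/2$, there is an input for which \AFFD\ has $\delta\ge6^{-\sqrt D}$.
\end{proposition}

\paragraph{Removing the prefactor}
The appendix of~\cite{schioppa} restates~\eqref{eq:old} with an additional nonnegative term and without the prefactor $2$. Up to the value of $C$, this says more only when the bound exceeds $1/2$. The same integration by parts covers that variant as well.

\begin{proposition}\label{prop:pre}
With a smaller universal constant $C>0$, inequality~\eqref{eq:old} holds without the prefactor $2$.
\end{proposition}

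\section{Conclusions and Limitations}

The guarantees for \AFFD\ and \QK\ follow from one elementary moment estimate. The argument needs a Gaussian diagonal $G$ and does not cover other distributions for it. We have not optimized the constants. We also make no use of the randomness of the permutations, so we do not rule out better bounds when $N$ is much larger than $D$.

\appendix
\section{Appendix: Theory}

\subsection{The moment estimate: Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
\textbf{Step 1: Integrating by parts.}
Put $\Xi=\diag(\xi)$, $z=P\Xi g/\sqrt D$ and $M=\Xi P\Xi/D$. Then
\[
r^2=\|z\|^2=\langle g,Mg\rangle,\qquad \tr M=1,\qquad Mg=\Xi z/\sqrt D .
\]
For fixed $\xi$, the function $r$ is Lipschitz in $g$. Since $M\neq0$, it has no atoms, and $\nabla r=Mg/r$ almost surely. Let $f$ be continuous and piecewise polynomial, with finitely many pieces. The field $v=f(r)Mg$ is locally Lipschitz with derivatives of polynomial growth. Integrating by parts in each coordinate of $g$ therefore gives $\E\langle g,v\rangle=\E\operatorname{div}v$, that is,
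\begin{equation}\label{eq:ibp}
\E\bigl[(r^2-1)f(r)\bigr]=\E\bigl[f'(r)\,\|Mg\|^2/r\bigr].
\end{equation}

\textbf{Step 2: Cancelling a term.}
Let $X=r-1$ and $a_j=\xi_j\sqrt{(p-1)/D}$, and take $f(r)=(r-1)^{p-1}$. Since $p$ is even, $a_j^2X^{p-2}\le\max(|X|,|a_j|)^p\le X^p+a_j^p$. Hence
\[
\E\bigl[(r+1)X^p\bigr]=\E\Bigl[\frac1r\sum_jz_j^2\,a_j^2X^{p-2}\Bigr]
\le\E\bigl[rX^p\bigr]+\E\Bigl[\frac1r\sum_jz_j^2a_j^p\Bigr].
\]
Cancel the finite term $\E[rX^p]$. Applying Cauchy--Schwarz to the sum, with $\sum_jz_j^2=r^2$, and then to the expectation, we get
\[
\E X^p\le\Bigl(\E\sum_jz_j^2a_j^{2p}\Bigr)^{1/2}
=\Bigl(\frac{p-1}{D}\Bigr)^{p/2}\Bigl(\sum_{j,k}\frac{P_{jk}^2}{D}\,\E\bigl[\xi_k^2\xi_j^{2p}\bigr]\Bigr)^{1/2}.
\]
The equality uses $\E[z_j^2\mid\xi]=\sum_kP_{jk}^2\xi_k^2/D$. The weights $P_{jk}^2/D$ sum to $\tr(P^2)/D=1$, and $\E[\xi_k^2\xi_j^{2p}]\le\max_i\E\,\xi_i^{2p+2}$ by H\"older's inequality.
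\end{proof}

\subsection{The guarantee for \AFFD: Theorem~\ref{thm:affd}}\label{app:affd}

\begin{proof}
\textbf{Step 1: Applying the lemma.}
Let $\xi=\sqrt NH_1Bx$ and $V=R_DH_2$, so that $\Phi x=V\Xi g/\sqrt D$. The rows of $V$ are orthonormal, so $P=V^TV$ is a projection of rank $D$ and $\|\Phi x\|=r$. The hypothesis of Lemma~\ref{lem} holds because $P_{jj}=D/N$ and $\|\xi\|^2=N$.

Each $\xi_j$ has the form $\sum_i\pm x_ib_i$. When $\E\,\xi_j^{2p+2}$ is expanded, only monomials with even exponents survive. These can only increase if the $b_i$ are replaced by standard Gaussians, which makes the sum itself a standard Gaussian. Thus
\[
\E\,\xi_j^{2p+2}\le3\cdot5\cdots(2p+1)\le(2p+1)^p .
\]
As $(p-1)(2p+1)\le2p^2$, the lemma gives
\[
\E\bigl(\|\Phi x\|-1\bigr)^p\le\bigl(\sqrt2\,p/\sqrt D\bigr)^p\qquad\text{for even }p\ge2 .
\]

\textbf{Step 2: Markov's inequality.}
Let $t=\varepsilon\sqrt D$ and let $p$ be the largest even integer with $p\le t/4$. Then
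\[
\delta\le(\sqrt2/4)^p\le e^{-p}\le e^{2-t/4},
\]
which holds trivially if $p=0$. Since $\delta\le1$, we have $\delta\le\delta^{1/3}\le2e^{-t/12}$. This is~\eqref{eq:new}.

For~\eqref{eq:old} we may assume $\delta_1<1$, so that $L=\log(2N/\delta_1)>1/2$. If $t\ge12L$, then $\delta\le2e^{-L}\le\delta_1$. Otherwise $t/12\ge t^2/(144L)\ge\frac1{72}\cdot t^2/(4L^2)$.
\end{proof}

\paragraph{Comparison with~\cite{vybiral}}
Vyb\'iral's route needs a sub-Gaussian tail bound, a union bound, conditioning on a good event, a diagonalization, and separate upper and lower tail theorems for weighted chi-square sums. It is short because those tail theorems are quoted. The two proofs above use none of these steps and have no quoted theorem behind them.

\subsection{The guarantee for \QK: Theorem~\ref{thm:qk}}

The reduction to one factor at a time is the one in~\cite{schioppa}. The comparison of a spherical vector with a Gaussian one is standard.

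\begin{proof}
\textbf{Step 1: One factor.}
Let $Q$ be a factor of shape $d\times n$ and let $Y\ne0$ be a fixed matrix with $n$ rows. Put $\rho=\sqrt{n/d}\,\|QY\|_F/\|Y\|_F$. Summing over the columns of $Y$ shows that $\rho^2$ is a convex combination of variables distributed as $U=\frac nd\sum_{j\le d}\theta_j^2$, where $\theta$ is uniform on the unit sphere of $\mathbb R^n$. Take $\theta=g/\|g\|$ with $g$ standard Gaussian. Then $\theta$ is independent of $\|g\|$, so $U=\E[W\mid\theta]$ for $W=\frac1d\sum_{j\le d}g_j^2$.

For even $p\ge2$, the function $\psi(s)=(\sqrt s-1)^p$ is convex on $[0,\infty)$, because
\[
\psi''(u^2)=\frac{p}{4u^3}(u-1)^{p-2}\bigl((p-2)u+1\bigr)\ge0\qquad(u>0).
\]
Apply Jensen's inequality twice, and then Lemma~\ref{lem} with $P=I_d$ and all $\xi_j=1$:
\[
\E(\rho-1)^p\le\E\psi(U)\le\E\psi(W)\le(p/d)^{p/2}.
\]
For $\eta>0$, Markov's inequality with the largest even $p\le d\eta^2/3$ gives $\Pr(|\rho-1|\ge\eta)\le3^{-p/2}\le e^{1-d\eta^2/6}$. A probability is at most its square root, so
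\begin{equation}\label{eq:factor}
\Pr(|\rho-1|\ge\eta)\le2e^{-d\eta^2/12}.
\end{equation}

\textbf{Step 2: Multiplying the factors.}
View $x$ as a tensor and apply the maps $\sqrt{B_i/D_i}\,Q^{(i)}$ one after another. The $i$-th map acts on the current tensor reshaped into a matrix with $B_i$ rows. This matrix is almost surely nonzero and is independent of $Q^{(i)}$. So the norm is multiplied by a factor $\rho_i$ satisfying~\eqref{eq:factor} with $d=D_i$. Take $\eta=(1+\varepsilon)^{1/K}-1$. If $|\rho_i-1|<\eta$ for all $i$, then
\[
\bigl|\|\Phi x\|-1\bigr|=\Bigl|\prod_i\rho_i-1\Bigr|\le\prod_i\bigl(1+|\rho_i-1|\bigr)-1<\varepsilon .
\]
Summing~\eqref{eq:factor} over $i$ finishes the proof.
\end{proof}

\subsection{Sharpness: Proposition~\ref{prop:sharp}}

\begin{proof}
We use the classical extremal vector for the discrete uncertainty principle. Write $N=n^2$ and $x=e_1\otimes n^{-1/2}\mathbf 1$, where $\mathbf 1\in\mathbb R^n$ is the all-ones vector. Its Walsh--Hadamard transform is $n^{-1/2}\mathbf 1\otimes e_1$, so $H_1x$ has exactly $n$ nonzero entries, all equal to $n^{-1/2}$. With probability $2^{-n}$ we have $Bx=x$. In that case $\|\Phi x\|^2=\|GH_1x\|^2$ is the average of $n$ of the $g_j^2$. Each of these is at most $1/4$ with probability greater than $1/3$. Hence $\Pr(\|\Phi x\|\le1/2)\ge6^{-n}$.
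\end{proof}

\subsection{Removing the prefactor: Proposition~\ref{prop:pre}}

\begin{proof}
Keep the notation of Appendices~\ref{app:lem} and~\ref{app:affd}, with $\delta_1<1$. If $t>108$, then~\eqref{eq:new} gives $\delta\le e^{-t/24}$. This is at most $\delta_1$ when $t\ge24L$, and at most $\exp(-\frac1{288}\,t^2/(4L^2))$ otherwise. So assume $t\le108$.

\textbf{Step 1: Low moments.}
With $F=r^2-1$, $\tau=2\|Mg\|^2$ and $f(r)=\phi(r^2-1)$, identity~\eqref{eq:ibp} reads $\E[F\phi(F)]=\E[\tau\phi'(F)]$. Since $M$ has trace $1$ and rank at most $D$,
\[
\E F^2=\E\tau=2\,\E\tr M^2\ge2/D .
\]
Next, $\E[\|Mg\|^4\mid\xi]=(\tr M^2)^2+2\tr M^4\le3(\tr M^2)^2$. The convex combination $D\tr M^2=\sum_{j,k}(P_{jk}^2/D)\,\xi_j^2\xi_k^2$ has second moment at most $\max_j\E\,\xi_j^8\le105$. Therefore $\E\tau^2\le1260/D^2\le(36/D)^2$. Applying Cauchy--Schwarz to $\E F^4=3\E[\tau F^2]$ now gives $\E F^4\le(108/D)^2$.

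\textbf{Step 2: A clipped test function.}
Let $T=108/\sqrt D\ge\varepsilon$ and $\phi(s)=\max(-\varepsilon,\min(s,\varepsilon))$. Checking $|s|\le T$ and $|s|>T$ separately shows that $s\phi(s)\ge\frac\varepsilon T(s^2-s^4/T^2)$. Thus
\[
\frac{t}{108D}\le\E[F\phi(F)]=\E\bigl[\tau\,1_{\{|F|<\varepsilon\}}\bigr]\le\frac{36}{D}\Pr(|F|<\varepsilon)^{1/2}.
\]
Put $c=3888^{-2}$. Since $|r-1|\le|F|$ and $4L^2>1$, we conclude that $\delta\le1-ct^2\le\exp(-ct^2/(4L^2))$.
\end{proof}

\end{document}
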